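\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MST}{\operatorname{MST}}

\title{The Price of Fewer Handshakes: Constant-Factor Optimal AllReduce for Distributed Training on General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronous distributed training sums the gradients of $n$ workers in every iteration. Ring-AllReduce does this with little traffic but with $\Theta(n)$ handshakes, and schemes with fewer handshakes can congest the physical links. We determine this trade-off up to constant factors, for each network separately. Given any topology with symmetric links, a gradient size and a handshake latency, we compute in polynomial time an AllReduce schedule whose total time is within an absolute constant of the optimum. The schedule only adds and copies, while the optimum ranges over all protocols, including coded ones. We then require, as in the ring, that a worker talks to one partner at a time. The constant factor survives on every polynomial-size network whose minimum cut is within a constant of its slowest link. This class includes trees, fat trees and all bounded-degree networks with equal links. As a consequence, one step of Shuffle-Exchange SGD with groups of size $\sqrt n$ is at most a constant factor faster than an exact global sum.
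\end{abstract}

\section{Introduction}

Distributed stochastic gradient descent spends much of each iteration in AllReduce, the operation that gives every worker the sum of all gradients. Its cost has two parts. Every communication step, or \emph{handshake}, pays a latency $t_\tau$, and every bit occupies the links on its route. For $n$ workers, gradient size $\G$ and bandwidth $\nu$, Ring-AllReduce takes
\begin{equation}\label{eq:ring}
T\approx \frac{2\G}{\nu}+2nt_\tau .
\end{equation}
Yang et al.\ \cite{sesgd} measured that the second term can dominate with as few as 16 workers. They noted that hierarchical rings save handshakes at the expense of traffic. They therefore gave up the exact sum: their Shuffle-Exchange SGD (SESGD) averages inside random groups and uses $O(\sqrt n)$ handshakes. This raises a basic question. On a given cluster, how much traffic does it really cost to save handshakes, and which schedule is fastest?

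Earlier work approaches the question from two sides. On the side of specific topologies, there are fast algorithms for a single switch \cite{thakur,kolmakov} and for meshes and tori \cite{swing,wafer}. On the side of general topologies, either term can be optimized alone. Broadcast needs only $\lceil\log_2 n\rceil$ steps on any connected graph \cite{farley}, and tree packing gives the optimal bandwidth \cite{dualcoll,ryang}. Synthesis tools treat both terms, but use satisfiability or integer programming solvers \cite{sccl,taccl}.

However, the two terms interact, and the interaction depends on the network. On a switch, $O(\log n)$ handshakes cost no extra traffic. On a cycle, staying within a constant of the least traffic takes $n^{\Omega(1)}$ handshakes. A balanced tree laid along an Euler tour works everywhere, but loses a factor $O(\log n)$ against the first term of \eqref{eq:ring}. We know of no earlier polynomial-time constant-factor guarantee for uncoded schedules on general networks, and of none for one-partner schedules even when all degrees are bounded.

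In this paper, we attach to each network a function $\lambda(h)$, the value of a linear program, and show that the right replacement for \eqref{eq:ring} is
\begin{equation}\label{eq:main}
T=\Theta\Big(\min_h\ \big[\,\G\lambda(h)+h\,t_\tau\,\big]\Big).
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item When concurrent messages share a handshake, we prove \eqref{eq:main} on every network. The lower bound allows coding and computing switches. The schedule uses neither.
\item When a worker handles one message at a time, we prove \eqref{eq:main} with $h\ge\log_2 n$ on every polynomial-size network, up to an additive $O(\G/\nu)$, where $\nu$ is the bandwidth of the slowest link. This term is absorbed whenever the minimum cut is $O(\nu)$.
\item We deduce that in these settings the random groups of SESGD save at most a constant factor over exact AllReduce.
\end{enumerate}

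\section{Background and Motivation}

This section fixes the communication model and explains what the known tools leave open.

\subsection{Communication Model}

The network is a connected undirected graph with node set $U$ and $m$ links. Of its nodes, $n\ge2$ are workers and the rest are switches. Link $e$ has bandwidth $\nu_e$ in each direction, and $\nu=\min_e\nu_e$. Each worker holds a vector of $\G$ bits, whose coordinates are added modulo a fixed integer. As usual, we treat vectors as arbitrarily divisible.

A protocol is a sequence of handshakes. In a handshake, nodes send messages, each an arbitrary function of what its sender knew beforehand. A message may go to any node, along one or several paths, and the nodes on the way forward it unread. Endpoints, lengths and routes do not depend on the inputs. A handshake lasts
\[
t_\tau+\max_{e,\ \text{direction}}\frac{\text{bits sent over $e$ in that direction}}{\nu_e}.
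\]
The sum of the second terms over all handshakes is the \emph{transmission time}. A protocol is \emph{one-port} if each node sends at most one message and receives at most one message per handshake, as in Ring-AllReduce. Unrestricted protocols are called \emph{multi-port}. The optimal AllReduce times are $\mathrm{OPT}_1$ and $\mathrm{OPT}_\infty$, respectively.

Our own schedules are \emph{plain}: only workers send and receive, each message follows one route, and each message consists of partial sums.

Let $\kappa\nu$ be the smallest total bandwidth of a cut that separates two workers. We have $\kappa=1$ for a tree whose leaves are workers, with any bandwidths. We also have $\kappa=1$ whenever some worker hangs on a single link of bandwidth $\nu$, as in a standard fat tree. With equal links, $\kappa$ is at most the smallest degree of a worker.

\subsection{AllReduce over Routed Trees}

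A \emph{routed tree} is a rooted tree on a set of workers, with a walk in the network between the ends of each tree edge. Its \emph{load} $a(e)$ is the number of times these walks traverse link $e$. Adding toward the root and copying back performs AllReduce. With pipelining, the depth governs the number of handshakes and the loads govern the transmission time. Different slices of the gradient may use different trees.

\subsection{Overhead of the Known Tools}

To spread trees over a network, one puts prices on links and looks for a cheap tree of small depth. For metric costs, Althaus et al.\ \cite{althaus} give an $O(\log n)$ approximation, and Kantor and Peleg \cite{kantor} give a constant factor for constant depth. A comparison with coded protocols needs a guarantee against the \emph{fractional} optimum. Such guarantees for general costs lose logarithmic or polylogarithmic factors \cite{chekuri,gholami}, which is already the loss of the Euler tour construction.

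The one-port model adds a second obstacle. A tree packing gives each worker many partners. Running its trees in turn multiplies the handshakes. It also destroys the balance of the loads, since a handshake lasts as long as its busiest link.

\section{AllReduce with Groups and Shallow Trees}

In this section, we define $\lambda(h)$, construct the schedules and state their guarantee. All proofs are in the appendix.

\subsection{The Cost of $h$ Handshakes}

Fix a worker $o$ as the root. Let $x_{ab}\ge0$ be weights on unordered pairs of nodes, thought of as traffic in units of $\G$. A \emph{relay path} is a sequence of distinct nodes, and its consecutive pairs are its \emph{steps}. A step need not be a link. We say that $x$ \emph{supports $h$ steps from $v$} if there is a random relay path from $v$ to $o$ which has at most $h$ steps in expectation and uses each pair $\{a,b\}$ with probability at most $x_{ab}$.

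For an integer $h\ge1$, let $\lambda(h)$ be the least $\lambda$ for which some $x$ satisfies:
\begin{enumerate}
\item $x$ supports $h$ steps from every worker;
\item the demands $x_{ab}$ can be routed together, fractionally, with total load at most $\lambda\nu_e$ on every link $e$.
\end{enumerate}
By flow decomposition, this is a linear program of polynomial size. Its value is constant for $h\ge|U|$. Every cut that separates workers must carry load at least one, so
\begin{equation}\label{eq:cut}
\lambda(h)\ge \frac1{\kappa\nu}.
\end{equation}
The cut-set argument of network coding \cite{ahlswede} gives the lower bound.

\begin{lemma}\label{lem:lower}
An AllReduce protocol with $h$ handshakes has transmission time at least $\G\lambda(h)/2$. If it is one-port, then $h\ge\log_2n$.
\end{lemma}

\subsection{From Fractional Traffic to Shallow Trees}

The next lemma removes the first obstacle. Here $C_0=5\cdot10^5$; we have not optimized it.

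\begin{lemma}\label{lem:round}
Let $d$ be a metric on $U$, let $o\in W\subseteq U$, and let $x$ support $h$ steps from every point of $W$. One can compute in polynomial time a tree with vertex set $W$, root $o$, depth at most $2h$ and length at most $C_0\sum_{\{a,b\}}x_{ab}\,d(a,b)$.
\end{lemma}

The proof measures, for every ball, how many steps $x$ needs from that ball to the root. Where one step crosses several distance scales, we connect greedily, as in filtering for facility location \cite{sta}. Where one scale takes many steps, the greedy rule would pay for the same short steps at many scales. There we spend the spare depth on chains that cover the whole ball at once.

Given link prices $y_e>0$, the \emph{price} of a routed tree is $\sum_ea(e)y_e$, and $d_y$ denotes the shortest-path metric. For the one-port model we also need small degrees and a bound on the load of a single tree. Weight-balanced search trees \cite{mehlhorn} provide both.

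\begin{lemma}\label{lem:balance}
A rooted tree on a set of workers, with depth at most $H$ and $d_y$-length $c$, can be converted in polynomial time to a routed tree with the same vertices and root, which has depth at most $H+\log_2n$, degree at most $4$, price at most $3c$, and load at most $H(2\log_2n+1)$ on every link.
\end{lemma}

If $x$ attains $\lambda(h)$, then $\sum x_{ab}d_y(a,b)\le\lambda(h)\sum_ey_e\nu_e$ for all prices. Hence Lemma~\ref{lem:round}, followed either by shortest-path routing or by Lemma~\ref{lem:balance}, gives a routed tree with
\begin{equation}\label{eq:oracle}
\sum_ea(e)y_e\le3C_0\lambda(h)\sum_ey_e\nu_e .
\end{equation}
We combine such trees by multiplicative weights \cite{gk}. Start with $w_e=1$ on every link. In \emph{packing step} $i$, take a tree with loads $a_i$ that satisfies \eqref{eq:oracle} for $y_e=w_e/\nu_e$. Choose $\alpha_i>0$ with $\alpha_ia_i(e)\le\nu_e$ for all $e$, and multiply each $w_e$ by $1+\alpha_ia_i(e)/\nu_e$.

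\begin{lemma}\label{lem:pack}
After any number of packing steps, every link $e$ satisfies
\[
\sum_i\frac{\alpha_ia_i(e)}{\nu_e}\le\log_2m+5C_0\lambda(h)\sum_i\alpha_i .
\]
\end{lemma}

\subsection{One Partner per Handshake}

To remove the second obstacle, we let a group of nearby workers share the trees, one tree per member. Giving each member a slice is familiar from hierarchical AllReduce \cite{blueconnect}. Here every slice travels between the groups on a different tree. The trees become vertex-disjoint, so they run simultaneously and their loads average out within each handshake.

The group size must meet two needs. There must be enough trees to average the loads, and the work inside a group must stay cheap. By the load bound in Lemma~\ref{lem:balance}, a number of trees cubic in the handshake budget is enough. Three levels of chains then serve a group with constant load. Algorithm~\ref{alg} gives the construction.

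\begin{algorithm}[ht]
\caption{One-port AllReduce with parameter $h$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $k=h+\lceil\log_2(m+1)\rceil$ and $F=4k^3$.
\STATE List the workers by first visit along an Euler tour, from $o$, of a spanning tree of the network.
\STATE Cut the list into groups of consecutive workers with sizes in $[F,2F)$. If $n<2F$, form one group and skip lines 5, 6, 8, 9 and 10. Number each group from $0$, and call member $0$ its leader.
\STATE In each group, attach member $j>0$ to member $j-(2k)^r$, where $(2k)^r$ is the largest power of $2k$ dividing $j$. Route these \emph{local trees} along the tour.
\STATE Compute trees $T_0,\dots,T_{F-1}$ on the leaders by $F$ packing steps, using Lemmas~\ref{lem:round} and~\ref{lem:balance} and $\alpha_i=\nu/(4k^2)$.
\STATE In $T_i$, replace each leader by member $i$ of its group, extending the routes along the tour.
\STATE \textbf{Reduce} each group's gradients to its leader over the local tree.
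\STATE \textbf{Scatter} the group's sum in $F$ equal slices over the local tree, slice $i$ to member $i$.
\STATE \textbf{Reduce} and \textbf{broadcast} slice $i$ over $T_i$, for all $i$ at once.
\STATE \textbf{Gather} the slices at each leader over the local tree.
\STATE \textbf{Broadcast} the result over each local tree.
\end{algorithmic}
\end{algorithm}

Lines 1--6 are computed once. Lines 7--11 run in every training iteration.

\subsection{Optimality Guarantee}

\begin{lemma}\label{lem:upper}
For every network and every $1\le h\le|U|$, one can compute in deterministic polynomial time
\begin{enumerate}
\item a plain multi-port AllReduce with $O(h)$ handshakes and transmission time $O(\G\lambda(h))$;
\item a plain one-port AllReduce with $O(h+\log m)$ handshakes and transmission time $O(\G\lambda(h)+\G/\nu)$.
\end{enumerate}
All hidden constants are absolute.
\end{lemma}

Together with Lemma~\ref{lem:lower}, this describes the whole trade-off curve. Choosing the best $h$ gives our main result.

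\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For any network, $\G$ and $t_\tau$, put
\[
T_\infty=\min_{h\ge1}\,[\G\lambda(h)+ht_\tau],\qquad
T_1=\min_{h\ge\log_2n}[\G\lambda(h)+ht_\tau].
\]
Then
\[
\tfrac12T_\infty\le\mathrm{OPT}_\infty\le C\,T_\infty,\qquad
\tfrac12T_1\le\mathrm{OPT}_1\le C\Big(T_1+\frac{\G}{\nu}+t_\tau\log_2m\Big).
\]
Both upper bounds are attained by plain schedules computable in deterministic polynomial time. If $m\le n^{O(1)}$, the one-port schedule takes time $O(\kappa\,\mathrm{OPT}_1)$. In particular, it is optimal up to a constant when also $\kappa=O(1)$.
\end{theorem}

\section{Results Analysis}

In this section, we apply the guarantee to the two ways of saving handshakes discussed in \cite{sesgd}. The comparisons are theoretical.

\paragraph{Comparison with Shuffle-Exchange.}
A step of SESGD draws a uniformly random partition of the workers into groups of a common size $g\ge2$ and performs AllReduce in each group. We allow any protocol for this task, chosen after the partition is known.

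\begin{corollary}\label{cor:se}
Suppose that a step of SESGD has expected time $T_{\rm SE}$. Then a plain multi-port schedule performs exact AllReduce in time $O(T_{\rm SE})$. If the step is one-port, $g\ge n^{\Omega(1)}$ and $m\le n^{O(1)}$, then a plain one-port schedule does so in time $O(\kappa T_{\rm SE})$.
\end{corollary}

The second statement covers the choice $g=\sqrt n$ of \cite{sesgd}. The constant speedups measured there are consistent with the corollary. What it excludes is a speedup over the best exact method that grows with the cluster.

\paragraph{Comparison with hierarchical rings.}
A hierarchy with $r$ levels has depth about $rn^{1/r}$ and load $O(r)$. For trees on a line, Dinitz, Elkin and Solomon \cite{des} showed that this type of trade-off is necessary. A bound on $\lambda(h)$ extends it to arbitrary protocols.

\begin{corollary}\label{cor:ring}
Let $n\ge16$ and $(\log_2n)^2\le h\le n$. Every network has $\lambda(h)=O\big(\frac{\log n}{\nu\log h}\big)$. On a cycle of $n$ workers with equal links, every AllReduce with at most $h$ handshakes has transmission time $\Omega\big(\frac{\G\log n}{\nu\log h}\big)$.
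\end{corollary}

Thus the extra traffic of a hierarchy is unavoidable on some networks. Theorem~\ref{thm:main} tells, up to constants, how much of it a given network can avoid.

\section{Conclusion}

We showed that one linear program describes the trade-off between handshakes and traffic in AllReduce, and that plain schedules attain it up to constants. Three limitations remain. Our constants are large, so the result is asymptotic. For one-port networks with large $\kappa$, we prove only the factor $O(\kappa)$. Finally, latency is charged per handshake, as in \cite{sesgd}; delays that accumulate link by link, as in \cite{ryang}, form a different model.

\section*{Broader Impact}

The lower bound loses only a small constant and can be computed from a cluster's wiring. It can certify how much an existing AllReduce could still be improved before money is spent on faster hardware. We report no experiments and do not claim that the present schedules outperform tuned libraries.

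\newpage
\appendix

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\G x_{ab}$ be the total length of the messages between $a$ and $b$. We first show the following for any protocol with $h$ handshakes.

\emph{Claim. If node $u$ learns a sum that includes the input of worker $v$, then there is a random relay path from $v$ to $u$ with at most $h$ steps that uses each pair $\{a,b\}$ with probability at most $x_{ab}$.}

Form a digraph on $U\times\{0,\dots,h\}$. It has arcs $(a,t-1)\to(a,t)$ of infinite capacity. For each message from $a$ to $b$ in handshake $t$, it has an arc $(a,t-1)\to(b,t)$ whose capacity is the message length. Fix all inputs except that of $v$, and take a cut of finite capacity between $(v,0)$ and $(u,h)$.

By induction on $t$, if $(b,t)$ is on the sink side, then what $b$ knows after handshake $t$ is determined by the messages on the cut arcs. Indeed, $(b,t-1)$ is on the sink side too, and each incoming message either crosses the cut or comes from the sink side. The output of $u$ determines the input of $v$, so the cut has capacity at least $\G$. Hence there is a flow of value $\G$. Decompose it into paths, choose one in proportion to its flow, project it to $U$ and erase loops. This proves the claim.

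Taking $u=o$ shows that $x$ supports $h$ steps from every worker. If the transmission time is $B$, then link $e$ carries at most $B\nu_e$ bits in each direction. The protocol's own routes therefore give $\lambda(h)\le2B/\G$.

In a one-port protocol, what a node knows after $t$ handshakes depends on at most $2^t$ inputs. Thus $h\ge\log_2n$.
\end{proof}

\section{Rounding to a Shallow Tree}

This section proves Lemma~\ref{lem:round}. Call the points of $W$ \emph{terminals}. Write $B(p,r)$ for the closed ball in $U$, and let $X=\sum_{\{a,b\}}x_{ab}d(a,b)$. The same sum over ordered pairs is $2X$.

\subsection{Steps from a Set}

For a set $S$ containing a terminal, let $\phi(S)$ be the least expected number of steps of a random relay path that starts in $S$, ends at $o$, and uses each pair $\{a,b\}$ with probability at most $x_{ab}$. This is a minimum-cost flow problem. We have $\phi(S)\le h$, and enlarging $S$ cannot increase $\phi(S)$. Also, $\phi(S)=0$ exactly when $o\in S$.

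Let $S\subseteq S'$ and $o\notin S'$. Take an optimal random path for $S$, and let $J$ count its steps up to and including the first step that leaves $S'$. The part of the path from its last point in $S'$ onward is feasible for $\phi(S')$, and at least $J-1$ steps precede it. Therefore
\begin{equation}\label{eq:exit}
\mathbb E J\le1+\phi(S)-\phi(S').
\end{equation}
For a terminal $p$ and $t=0,\dots,2h$, define
\[
s_t(p)=\min\{r\ge0:\ \phi(B(p,r))\le t/2\}.
\]
Then $s_t(p)$ is nonincreasing in $t$, with $s_0(p)=d(p,o)$ and $s_{2h}(p)=0$. Inclusion of balls gives $s_t(p')\le s_t(p)+d(p,p')$.

\subsection{The Construction}

We grow a tree from $o$ in stages $t=1,\dots,2h$. Let $A$ be its current vertex set and $A_t$ its vertex set after stage $t$, with $A_0=\{o\}$. We maintain the following invariant, which holds for $t=0$:
\begin{equation}\label{eq:inv}
\text{vertices of $A_t$ have depth at most $t$, and } d(p,A_t)\le160\,s_t(p)\text{ for all }p\in W.
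\end{equation}
In stage $t$, scan the terminals in nondecreasing order of $s_t$. When $p$ is scanned, put $R_p=d(p,A)$. If $R_p\le160s_t(p)$, do nothing. Otherwise call $p$ a \emph{head}, and distinguish two cases.

\begin{itemize}
\item \emph{Fast head:} $s_{t-1}(p)>R_p/10$. Attach $p$ to its nearest vertex in $A_{t-1}$.
\item \emph{Slow head:} $s_{t-1}(p)\le R_p/10$. Let $t_0$ be the first index with $s_{t_0}(p)\le R_p/10$. Since $s_0(p)\ge R_p$, we have $1\le t_0\le t-1$. Put
\[
M_p=t-t_0,\qquad \delta_p=\frac{R_p}{50M_p}.
\]
Choose a maximal set $N_p\subseteq W\cap B(p,R_p/8)$ that contains $p$ and has all pairwise distances greater than $\delta_p$. It is disjoint from $A$. List $N_p$ in depth-first order of its minimum spanning tree. Cut the list into $\lceil|N_p|/M_p\rceil$ chains of at most $M_p$ points. Add these chains to the tree, attaching the first point of each to the vertex of $A_{t_0}$ nearest to $p$.
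\end{itemize}

In both cases $p$ joins $A$, and all new vertices have depth at most $t$. So \eqref{eq:inv} holds, and for $t=2h$ it gives $A_{2h}=W$. Each terminal is a head at most once, and from now on $R_p$ denotes its value at that moment. It remains to bound the length of the tree.

\subsection{Fast Heads}

For a fast head $p$ of stage $t$, put $\sigma_p=s_{t-1}(p)$ and $S_p=B(p,s_t(p))$. Then $s_t(p)<\sigma_p/16$. By \eqref{eq:inv}, attaching $p$ costs at most $160\sigma_p$.

Let $S'=B(p,\sigma_p/2)$. We have $\phi(S')>(t-1)/2$ and $\phi(S_p)\le t/2$. So $o\notin S'$, and \eqref{eq:exit} gives $\Pr[J=1]\ge1/2$. A step from $S_p$ to the outside of $S'$ is longer than $\sigma_p/4$. Hence
\begin{equation}\label{eq:fast}
\sigma_p\le2\sum_{a\in S_p}\ \sum_{b:\,d(a,b)>\sigma_p/4}x_{ab}\,\sigma_p .
\end{equation}

Fix $a$, and let $p$ and a later $p'$ be fast heads with $a\in S_p\cap S_{p'}$, of stages $t\le t'$. If $t=t'$, the scanning order gives
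\[
d(p,p')\ge R_{p'}>160s_t(p')\ge s_t(p)+s_t(p'),
\]
which is impossible. So $t<t'$, and
\[
\sigma_{p'}\le s_t(p')\le s_t(p)+d(p,p')\le2s_t(p)+s_{t'}(p')\le\frac{\sigma_p}8+\frac{\sigma_{p'}}{16}.
\]
Thus $\sigma_{p'}\le\sigma_p/2$. The values $\sigma_p$ that multiply a fixed ordered pair $(a,b)$ in \eqref{eq:fast} therefore sum to at most $8d(a,b)$. It follows that
\begin{equation}\label{eq:fasttotal}
\sum_{p\text{ fast}}\sigma_p\le32X.
\end{equation}

\subsection{Radii of Slow Heads}

For a slow head $p$ of stage $t$, take $S=B(p,s_t(p))$ and $S'=B(p,R_p/10)$. The choice of $t_0$ gives $\phi(S')>(t_0-1)/2$. By \eqref{eq:exit},
\[
\mathbb EJ\le1+(M_p+1)/2\le2M_p .
\]
The first $J$ steps all start in $S'$. Their lengths, each truncated at $R_p$, sum to at least $R_p/10-R_p/160$. Steps of length at most $\delta_p$ contribute at most $2M_p\delta_p=R_p/25$ in expectation. Consequently
\begin{equation}\label{eq:slow}
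\frac{R_p}{20}\le\sum_{a\in B(p,R_p/10)}\ \sum_{b:\,d(a,b)>\delta_p}x_{ab}\min\{d(a,b),R_p\}.
\end{equation}

Fix $(a,b)$ and put $\ell=d(a,b)$. Let $p_1,p_2,\dots$ be the slow heads, in order of creation, for which this pair appears in \eqref{eq:slow}. Write $R_i=R_{p_i}$. Then
\[
R_{i+1}\le d(p_i,p_{i+1})\le(R_i+R_{i+1})/10,
\]
so $R_{i+1}\le R_i/9$ and $d(p_i,p_{i+1})\le R_i/9$. In particular, $p_2$ is a terminal in $B(p_1,R_1/8)$. By maximality of $N_{p_1}$, we get $R_2\le\delta_{p_1}<\ell$. Hence $\sum_i\min\{\ell,R_i\}\le3\ell$, and summing \eqref{eq:slow} gives
\begin{equation}\label{eq:slowtotal}
\sum_{p\text{ slow}}R_p\le120X.
\end{equation}

\subsection{Chains of Slow Heads}

In this subsection all heads are slow. We use a moat argument in the style of \cite{gw} to prove
\begin{equation}\label{eq:mst}
\sum_p\MST(N_p)\le4\sum_pR_p+16X,
\end{equation}
where $\MST$ is the length of a minimum spanning tree.

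Call $Z_p=B(p,R_p/4)$ the \emph{zone} of $p$. If $p'$ is later than $p$ and their zones meet, then $R_{p'}\le d(p,p')\le(R_p+R_{p'})/4$, so
\begin{equation}\label{eq:zones}
R_{p'}\le R_p/3 .
\end{equation}
The \emph{owner} of $p'$ is the latest earlier head whose zone contains $Z_{p'}$, if there is one.

A \emph{$\rho$-cluster} of $p$ is a component of the graph on $N_p$ that joins points at distance at most $4\rho$. Let $k_p(\rho)$ be their number. It equals one for $\rho\ge R_p/32$. By Kruskal's algorithm,
\begin{equation}\label{eq:kruskal}
\MST(N_p)=4\int_0^\infty(k_p(\rho)-1)\,d\rho\le4\int_0^{R_p/32}k_p(\rho)\,d\rho .
\end{equation}
Let $0<\rho<R_p/32$. Call a $\rho$-cluster $K$ of $p$ \emph{blocked} if $p$ owns a head $p'$ with
\[
|d(p',K)-\rho|\le R_{p'}/2 .
\]

\paragraph{Blocked clusters.}
The set $K$ is already in the tree when $p'$ is created, so $R_{p'}\le d(p',K)$. Blocking therefore implies $d(p',K)\le2\rho$. Every other $\rho$-cluster is then farther than $2\rho$ from $p'$. Thus $p'$ blocks at most one cluster for each $\rho$, and only when $|d(p',N_p)-\rho|\le R_{p'}/2$. These values of $\rho$ have measure at most $R_{p'}$. Each head has at most one owner, so blocked clusters contribute at most $\sum_{p'}R_{p'}$ to $\sum_p\int_0^{R_p/32}k_p$.

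\paragraph{Unblocked clusters.}
The set $\{a:d(a,K)\le\rho\}$ contains a terminal. It lies in $Z_p$, so it does not contain $o$. The random path of that terminal must leave it, and hence
\[
\sum_{(a,b):\ d(a,K)\le\rho<d(b,K)}x_{ab}\ge1 .
\]
If $K$ is unblocked, we say that $p$ \emph{charges} these pairs at radius $\rho$.

Fix $(a,b)$ and put $\ell=d(a,b)$. For given $p$ and $\rho$, only the cluster nearest to $a$ can charge this pair, and then $d(a,N_p)\le\rho<d(a,N_p)+\ell$. So $p$ charges the pair on a set of radii of measure at most $\min\{\ell,R_p/32\}$, and only if $a\in Z_p$.

Let $p$ be the first head that charges $(a,b)$, say through $K$ at radius $\rho$. Suppose that some later head has $a$ in its zone, and let $p'$ be the first such head. From $R_{p'}\le d(p',K)\le R_{p'}/4+\rho$ we get $R_{p'}\le4\rho/3$. Therefore
\[
Z_{p'}\subseteq B(a,\rho)\subseteq B(p,R_p/8+2\rho)\subseteq Z_p .
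\]
No zone created between $p$ and $p'$ contains $a$, so $p$ owns $p'$. Since $K$ is unblocked,
\[
R_{p'}/2<|d(p',K)-\rho|\le d(p',a)+|d(a,K)-\rho|\le R_{p'}/4+\ell .
\]
Thus $R_{p'}<4\ell$. By \eqref{eq:zones}, all heads after $p$ together charge the pair on measure at most $\frac32\cdot\frac{4\ell}{32}<\ell$.

Each ordered pair is therefore charged on total measure at most $2d(a,b)$. So unblocked clusters contribute at most $4X$ to $\sum_p\int_0^{R_p/32}k_p$. With \eqref{eq:kruskal}, this proves \eqref{eq:mst}.

\subsection{Total Length}

The chains of a slow head $p$ have total length at most $2\MST(N_p)$. Since $\MST(N_p)\ge(|N_p|-1)\delta_p$, their number is at most
\[
1+\frac{|N_p|-1}{M_p}\le1+\frac{50\MST(N_p)}{R_p}.
\]
By \eqref{eq:inv} at stage $t_0$, attaching one chain costs at most $16R_p+R_p/8\le17R_p$. So $p$ costs at most $17R_p+852\MST(N_p)$. By \eqref{eq:fasttotal}, \eqref{eq:slowtotal} and \eqref{eq:mst}, the tree has length at most
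\[
(160\cdot32+17\cdot120+852\cdot496)\,X\le C_0X .
\]
The construction uses polynomially many minimum-cost flows, greedy selections and spanning trees. This proves Lemma~\ref{lem:round}.\qed

\section{From Trees to Schedules}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
For each depth $t\ge1$ that occurs, take a shortest-path forest of the network whose roots are the tree vertices of depth $t-1$. Reattach each vertex of depth $t$ to the root of its component. This keeps all depths and does not increase the length. Let $\omega(v)$ be the number of descendants of $v$ in the resulting tree, including $v$.

Consider a vertex $z$ with children, and let $Q_z$ be the forest component rooted at $z$. Order the children by first visit along an Euler tour of $Q_z$. Build a binary search tree on this order by taking an $\omega$-weighted median as root and recursing on both sides. Attach its root to $z$, and attach every other child to its parent in the search tree. Route each new edge along the unique path in $Q_z$. Do this for every $z$.

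\emph{Depth.} A child $v$ at depth $j$ of the search tree has $\omega(v)\le2^{-j}\omega(z)$. So it is at most $1+\log_2(\omega(z)/\omega(v))$ edges below $z$. Along a path to the root, these bounds sum to at most $H+\log_2n$.

\emph{Degree.} A vertex has at most one parent, at most two children in the search tree it belongs to, and at most one child that is the root of its own search tree.

\emph{Price.} An edge between children $v,v'$ of $z$ has price at most $d_y(v,z)+d_y(v',z)$, and an edge from $v$ to $z$ has price $d_y(v,z)$. Each child lies on at most three of the edges built for $z$. So the total price is at most $3c$.

\emph{Load.} Fix $j$ with $1\le j\le\log_2n$. The search-tree edges between depths $j-1$ and $j$ span non-overlapping stretches of the tour of $Q_z$. Each route uses only links of its stretch, and each link occurs twice in the tour. Including the edge to $z$, the load is at most $2\log_2n+1$. Vertices $z$ of equal depth have disjoint components $Q_z$, and at most $H$ depths contribute.
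\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
By \eqref{eq:oracle}, step $i$ multiplies $\sum_ew_e$ by at most $1+3C_0\lambda(h)\alpha_i$. Since $2^z\le1+z$ on $[0,1]$, every link satisfies
\[
2^{\sum_i\alpha_ia_i(e)/\nu_e}\le w_e\le m\exp\Big(3C_0\lambda(h)\sum_i\alpha_i\Big).
\]
Take logarithms and use $3/\ln2<5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{Pipelining.} Take routed trees of depth at most $D$, where tree $i$ handles a vector of $\G_i$ bits. Put
\[
L=\max_e\sum_i\G_ia_i(e)/\nu_e .
\]
Each of reduce, broadcast, scatter and gather can be run on all the trees at once in $2D$ handshakes with transmission time $2L$. To see this, cut each vector into $D$ equal pieces. For scatter and gather, piece $j$ consists of the $j$th of $D$ equal parts of every slice. In a downward operation, the required part of piece $j$ enters the vertices of depth $t$ in handshake $t+j-1$. Upward operations reverse this schedule, and reduce adds along the way. An edge of tree $i$ carries at most $\G_i/D$ bits per handshake, so each handshake has transmission time at most $L/D$.

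If the trees are vertex-disjoint and have degree at most $4$, their edges split into four matchings. Running the matchings in turn gives a one-port schedule with $8D$ handshakes and transmission time $8L$.

\emph{Part 1.} Run packing steps with the trees of Lemma~\ref{lem:round} on all workers, routed along shortest paths. Take each $\alpha_i$ as large as allowed. Every step then raises $\sum_i\alpha_ia_i(e)/\nu_e$ by one for some link. Stop when the largest of these sums reaches $2\log_2(m+1)$, which takes $O(m\log(m+1))$ steps. At that point the term $\log_2m$ in Lemma~\ref{lem:pack} is at most half of the largest sum, so
\[
\max_e\sum_i\alpha_ia_i(e)/\nu_e\le10C_0\lambda(h)\sum_i\alpha_i .
\]
Give tree $i$ a share of the gradient proportional to $\alpha_i$. Then $D=2h$ and $L\le10C_0\G\lambda(h)$. A reduce followed by a broadcast proves part 1.

\emph{Part 2.} We analyze Algorithm~\ref{alg}. Lines 7--11 compute the global sum, and $o$ is a leader.

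A member's number is less than $2F=(2k)^3$. Moving to the parent in a local tree lowers its digit sum in base $2k$ by one, so the depth is less than $6k$. A member has at most one child for each $r\in\{0,1,2\}$, so the degree is at most $4$. Edges with the same $r$ use non-overlapping stretches of the tour, and the tour passes each link twice. So all local trees together have load at most $6$. By pipelining, each of lines 7, 8, 10 and 11 takes $O(k)$ one-port handshakes and transmission time $O(\G/\nu)$.

By Lemmas~\ref{lem:round} and~\ref{lem:balance}, each tree in line 5 has depth at most $2h+\log_2n\le2k$, degree at most $4$, and load at most $2h(2\log_2n+1)\le4k^2$. Thus $\alpha_i=\nu/(4k^2)$ is allowed, and $\sum_i\alpha_i=k\nu$. Dividing the bound of Lemma~\ref{lem:pack} by $k\nu$ gives
\[
\frac1F\sum_i\frac{a_i(e)}{\nu_e}\le\frac1\nu+5C_0\lambda(h).
\]
In line 6, a tree receives at most four route extensions per group, each within that group's stretch of the tour. Its load on any link rises by at most $8$. The trees are now vertex-disjoint and carry $\G/F$ bits each, so
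\[
L\le9\G/\nu+5C_0\G\lambda(h).
\]
Line 9 therefore takes $O(k)$ one-port handshakes and transmission time $O(\G/\nu+\G\lambda(h))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Lemma~\ref{lem:lower}. Both minima are attained at some $h\le|U|$. Solve these linear programs and apply Lemma~\ref{lem:upper} to a minimizer.

For the last statement, \eqref{eq:cut} gives $\G/\nu\le\kappa T_1$. If $m\le n^{O(1)}$, then $t_\tau\log_2m=O(T_1)$. Finally, $\kappa\ge1$ and $T_1\le2\,\mathrm{OPT}_1$.
\end{proof}

\section{Proofs of the Comparisons}

\begin{proof}[Proof of Corollary~\ref{cor:se}]
Let $\bar h\ge1$ and $\bar B$ be the expected number of handshakes and the expected transmission time of the step. Let $\G\bar x_{ab}$ be the expected traffic between $a$ and $b$. Averaging the routes over the partition routes $\bar x$ with load at most $2\bar B\nu_e/\G$ on each link.

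Fix a worker $v$. Draw the partition, draw a uniformly random other member of the group of $v$, and draw the relay path to that member given by the claim in Appendix~\ref{app:lower}. With probability $1/n$, use the trivial path at $v$ instead. The endpoint is now uniform over all workers. The path has at most $\bar h$ steps in expectation and uses each pair with probability at most $\bar x_{ab}$.

Couple the paths of $v$ and $o$ so that their endpoints agree. Follow the first, follow the second backward, and erase loops. This shows that $2\bar x$ supports $\lceil2\bar h\rceil$ steps from $v$. Hence $\G\lambda(\lceil2\bar h\rceil)\le4\bar B$, and so $T_\infty=O(T_{\rm SE})$.

A one-port step has $\bar h\ge\log_2g$. If $g\ge n^{\Omega(1)}$, then also $T_1=O(T_{\rm SE})$, because $\lambda$ is nonincreasing. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ring}]
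For the upper bound, let $r=\lceil2\log n/\log h\rceil$. Apply the rule in line 4 of Algorithm~\ref{alg} to the whole list of workers, with base $\lceil n^{1/r}\rceil$ in place of $2k$. The tree has depth at most $rn^{1/r}\le\sqrt h\cdot\sqrt h=h$ and load at most $2r$. Taking $x$ to be the indicator of its edges gives $\lambda(h)\le2r/\nu$.

For the lower bound, let $d$ be distance along the cycle, and let $x$ attain $\lambda(h)$. Then $X=\sum x_{ab}d(a,b)\le n\nu\lambda(h)$. Fix an integer $1\le R\le n/4$. At least $n/2$ workers $v$ have $d(v,o)\ge R$. Follow the random path of such a worker until it first reaches distance at least $R$ from $v$.

The step lengths, truncated at $R$, sum to at least $R$. Steps of length at most $R/(2h)$ contribute at most $R/2$ in expectation. Every step starts at distance less than $R$ from $v$, and each node is that close to fewer than $2R$ workers. Summing over $v$ and over both orientations of a pair gives
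\[
\sum_{\{a,b\}:\ d(a,b)>R/(2h)}x_{ab}\min\{d(a,b),R\}\ge\frac n{16}.
\]
Now sum over all powers $R=(2h)^j\le n/4$. A pair of length $\ell$ appears only when $R<2h\ell$. At most one such $R$ is at least $\ell$, and the others sum to at most $2\ell$. Therefore
\[
3X\ge\frac n{16}\cdot\frac{\log(n/4)}{\log(2h)},
\qquad\text{so}\qquad
\lambda(h)\ge\frac{\log(n/4)}{48\,\nu\log(2h)} .
\]
Lemma~\ref{lem:lower} and the monotonicity of $\lambda$ complete the proof.
\end{proof}

\end{document}
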